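# A Short Proof for Power Diagram Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power diagram assigns each point to its nearest site after an additive correction of the squared distances. Borgwardt and Frongillo showed that a linear program decides, in weakly polynomial time, whether a polyhedral cell complex in $\mathbb R^d$ or in a convex domain is a power diagram.

We give a simpler proof that covers both cases at once. It needs no facts about the cell structure of power diagrams, no extension of the complex beyond its domain, and no convexity criterion. It compares $k$ affine functions at points that lie in only one cell. The only result it cites is the polynomial solvability of linear programs. Separately, we show that solving linear inequalities cannot be avoided, even in the plane.

## 1 Introduction and Background

Power diagrams are a standard model for dividing space among competing sites [3]. In information elicitation, they describe how an agent's best report can depend on private information [7, 8, 12]. Testing whether a desired reporting behavior can be induced by payments therefore leads to a geometric question: is a given decomposition a power diagram? Borgwardt and Frongillo [4] answered it with a linear program. Our subject is the proof that their program is correct.

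We use the same definition as [4].

**Definition 1 (Power Diagram).** For sites $s_1,\dots,s_k\in\mathbb R^d$ and weights $w_1,\dots,w_k\in\mathbb R$, let
$$\operatorname{cell}(s_i)=\{x\in\mathbb R^d:\ \|x-s_i\|^2-w_i^2\le\|x-s_j\|^2-w_j^2\ \ \forall j\le k\}.\tag{1}$$
These $k$ sets form the *power diagram* of the sites and weights.

Equal weights give a Voronoi diagram. For arbitrary parameters, cells may be empty, lower-dimensional, or equal to one another. An argument that uses the adjacencies or interiors of the diagram returned by a linear program has to deal with these cases. We avoid them by reasoning only about the geometry of the input cells.

Section 2 proves Theorems 1 and 2 of [4] as a single statement and compares the proof with earlier ones. Section 3 reads off payment rules from the solution of the program, and Section 4 concludes.

## 2 Power Diagram Detection by a Pointwise Argument

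We state the problem for a general convex domain. As in [4], a *decomposition* of $D$ consists of full-dimensional cells that cover $D$ and have pairwise disjoint interiors.

**Problem 1 (Power Diagram Detection).** Let $D\subseteq\mathbb R^d$ be convex, let the polyhedral cell complex $P=(P_1,\dots,P_k)$ be a decomposition of $D$, and put $J_i=\{j:\dim(P_i\cap P_j)=d-1\}$. For each $j\in J_i$ we are given a hyperplane separating $P_i$ from $P_j$. That is, we are given a function $h_{ij}(x)=a_{ij}^Tx-\gamma_{ij}$ with $a_{ij}\ne0$ that is nonpositive on $P_i$ and nonnegative on $P_j$. These functions describe the cells:
$$P_i=\{x\in D:\ h_{ij}(x)\le0\ \ \forall j\in J_i\}.\tag{2}$$
*Decide:* Do some sites and weights satisfy $P_i=\operatorname{cell}(s_i)\cap D$ for all $i\le k$?

This is Problem 2 of [4], and the case $D=\mathbb R^d$ is their Problem 1. The algorithm needs no description of $D$.

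Criteria that involve only adjacent cells have a long history. They include Aurenhammer's orthogonal duals [2], Rybnikov's stresses and liftings [13], and the local folding conditions for regular subdivisions [6, 10]. Hartvigsen [9] recognized Voronoi diagrams by linear programming. A standard route from local to global conditions glues affine pieces into one function and proves it convex along segments perturbed to miss the faces of codimension two; see [5, Proposition 3.6] for a recent account. The closest argument to ours is that of [4], which instead compares two decompositions of $D$.

We need two elementary tools. The first is the classical passage from power distances to affine functions [3]. Write $f_i(x)=s_i^Tx-\gamma_i$, and suppose that for some constant $c$,
$$w_i^2=\|s_i\|^2-2\gamma_i+c\qquad\forall i\le k.\tag{3}$$
Then $\|x-s_i\|^2-w_i^2=\|x\|^2-c-2f_i(x)$. Given the weights, (3) with $c=0$ defines the $\gamma_i$. Given the $\gamma_i$, (3) with $c=2\max_j\gamma_j$ defines real weights. So Problem 1 asks for affine functions $f_1,\dots,f_k$ such that, for all $x\in D$ and $i\le k$,
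$$x\in P_i\iff f_i(x)=\max_j f_j(x).\tag{4}$$

The second tool concerns the input:

> $(*)$ Every point of $P_i$ is a limit of interior points of $P_i$, and these interior points lie in no other cell.

Indeed, $P_i$ is convex and contains an open ball $B$. For $x\in P_i$, the balls $(1-\varepsilon)x+\varepsilon B$ lie in $P_i$ and shrink to $x$ as $\varepsilon\downarrow0$. This gives the first claim. If the open set $\operatorname{int}P_i$ met another cell $P_j$, then by the first claim it would meet $\operatorname{int}P_j$, which is excluded.

The program of Borgwardt and Frongillo has variables $s_i,\gamma_i,\lambda_{ij}$ and reads
$$f_j-f_i=\lambda_{ij}h_{ij},\qquad\lambda_{ij}\ge1\qquad\forall i\le k,\ \forall j\in J_i.\tag{PDD}$$
Each identity abbreviates the linear equations $s_j-s_i=\lambda_{ij}a_{ij}$ and $\gamma_j-\gamma_i=\lambda_{ij}\gamma_{ij}$. For a restricted domain, [4] calls this program (r-PDD).

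The first equation is printed in [4] with $s_i-s_j$. Negating all sites converts one version into the other. Feasibility is therefore unaffected, but with the printed sign the sites must be negated before they are returned.

**Theorem 1 (Borgwardt and Frongillo).** *Program (PDD) is feasible if and only if the answer to Problem 1 is yes, and every feasible solution represents $P$ as a power diagram on $D$. For rational input, the problem is thus decided, and a representation found when one exists, in weakly polynomial time.*

*Proof.* Take a feasible solution. If $f_i$ is maximal at $x\in D$, then $\lambda_{ij}h_{ij}(x)=f_j(x)-f_i(x)\le0$ for all $j\in J_i$, so $x\in P_i$. At an interior point of $P_i$ some function is maximal, and it can only be $f_i$, because the point lies in no other cell. By $(*)$ and continuity, $f_i$ is maximal on all of $P_i$. This proves (4).

Conversely, assume (4) and let $j\in J_i$. Both $f_j-f_i$ and $h_{ij}$ vanish on $P_i\cap P_j$, hence on its affine hull, which is a hyperplane. So $f_j-f_i=\lambda_{ij}h_{ij}$ for some real $\lambda_{ij}$. At an interior point of $P_i$ we have $h_{ij}\le0$, while $(*)$ and (4) give $f_j-f_i<0$. Thus $\lambda_{ij}>0$. Multiplying all $f_i$ and $\lambda_{ij}$ by one large constant yields a feasible solution.

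Finally, let $p=\sum_i|J_i|$. The program has $k(d+1)+p$ variables and $p(d+2)$ constraints, and up to sign each coefficient is $0$, $1$, or an input number. By Khachiyan's theorem [11], [14, Theorem 13.4], a rational system of linear inequalities can be solved, or shown infeasible, in time polynomial in its encoding length. A solution gives the sites, and (3) gives the squared weights. $\square$

**Comparison with the original proof.** The proof in [4] is already short, and our simplification consists of removing steps from it. The program and the rescaling are theirs. So is the observation that a maximal $f_i$ forces $x\in P_i$, and our use of interior points is a one-sided form of their comparison of two decompositions.

To exclude false positives, [4] forms the power diagram $P'$ of a feasible solution in all of $\mathbb R^d$, with its own adjacency sets. It then invokes three properties of $P'$:

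1. Each cell of $P'$ is cut out by the inequalities of its neighbors.
2. Cells that are adjacent in the input are adjacent in $P'$.
3. The cells of $P'$ have disjoint interiors.

Each of these needs justification before $P'$ is known to be nondegenerate. The first two can fail if a cell is empty, and the third can fail if two of the $f_i$ coincide. In our proof, the fact that $k$ numbers have a maximum replaces all three.

To exclude false negatives on a restricted domain, [4] passes to a complex in $\mathbb R^d$, compares two adjacency structures, and applies the unrestricted case. We work on one shared facet inside $D$, so this reduction disappears too.

Unlike the argument along segments, our proof needs no gluing and no general position. It never uses that cells meet face to face, and it uses convexity of $D$ only to obtain $(*)$.

**The need for a solver.** One might hope to simplify further by dropping Khachiyan's theorem. The next result, which plays no part in the proof above, shows that any detection algorithm must do comparable work. Every strict system $Bx<b$ can be written as $B(x^+-x^-)+z-\tau b=0$ with all variables positive, so it suffices to encode systems $Ay=0$, $y>0$. The construction draws on the classical view of planar power diagrams as spider webs in equilibrium [1].

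**Theorem 2.** *For every $A\in\mathbb Q^{m\times n}$ there is an explicit rational instance of Problem 1, with $D=\mathbb R^2$ and $O(mn)$ cells, whose answer is yes if and only if $Ay=0$ has a solution with all coordinates positive.*

*Proof.* Append to $A$ a zero row and the negative of the sum of its rows, and let $m$ now count all rows. The kernel is unchanged, and each column sums to zero. Set $A_{r0}=-1$ and $A_{r,n+1}=1$ for all $r$. With $K=1+m\sum_{r=1}^m\sum_{j=1}^n|A_{rj}|$, define
$$g_j(t)=Kj+\sum_{r=1}^mA_{rj}\,|t-r|\qquad(0\le j\le n+1).$$
For $1\le j\le n$, the zero column sum lets us replace $|t-r|$ by $|t-r|-|t|$, so $|g_j(t)-Kj|\le m\sum_r|A_{rj}|$. Also $g_0\le0$ and $g_{n+1}\ge K(n+1)$. Hence $g_0<g_1<\dots<g_{n+1}$ everywhere.

Cut the $(u,t)$-plane along the curves $u=g_j(t)$. Call the region between curves $l$ and $l+1$ *band $l$*, and cut each band along the lines $t=1,\dots,m$. The bands split into $(n+1)(m+1)$ trapezoids, some of them unbounded. The two outer cells $L=\{u\le g_0(t)\}$ and $R=\{u\ge g_{n+1}(t)\}$ are convex, since $g_0$ is concave and $g_{n+1}$ is convex. We obtain a cell complex whose separating functions are $\pm(t-r)$ and the affine pieces of $\pm(u-g_j(t))$. By Theorem 1, it remains to determine when (PDD) is feasible.

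Suppose it is. Crossing a cut $t=r$ leaves the coefficient of $u$ in the cell's function unchanged, so this coefficient is constant within each band. The multiplier for crossing curve $j$ from left to right is the jump in this coefficient. It therefore has the same value $y_j\ge1$ along the whole curve. Summing from $L$ to $R$ gives
$$f_R-f_L=\sum_{j=0}^{n+1}y_j\,(u-g_j(t))\qquad\text{for all }(u,t).$$
The left side is affine, so the coefficient of each $|t-r|$ on the right vanishes. That is, $\sum_{j=1}^nA_{rj}y_j=y_0-y_{n+1}$ for every $r$. The zero row gives $y_0=y_{n+1}$, so $(y_1,\dots,y_n)$ is a positive vector in the kernel of $A$.

Conversely, given such a vector, choose $y_0=y_{n+1}>\max_r\sum_{j=1}^n|A_{rj}|y_j$, and let $F_l=\sum_{j=0}^ly_j(u-g_j(t))$. Assign the function $0$ to $L$. Assign to each cell of band $l$ the affine function that agrees with $F_l$ there. Assign to $R$ the function $F_{n+1}$, which is affine because all terms $|t-r|$ cancel.

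Crossing curve $j$ to the right then has multiplier $y_j>0$. Crossing the cut $t=r$ upward in band $l$ adds
$$2\Big(y_0-\sum_{j=1}^lA_{rj}y_j\Big)(t-r),$$
which is a positive multiple of $t-r$. Reverse crossings have the same multipliers. After rescaling, we have a solution of (PDD). $\square$

## 3 Applications to Information Elicitation

In each of the three settings considered in [4], the $f_i$ can be read as expected payoffs. Condition (4) then says that $P_i$ is the set on which report $i$ is optimal. The connections are known [7, 8, 12], and we record only how to obtain the payments.

**Property Elicitation.** Let $D$ be a simplex with vertices $v_0,\dots,v_d$, one for each outcome, and identify a belief $q$ with the point $x=\sum_oq(o)v_o$. The rule $S(i,o)=f_i(v_o)$ is a bijection between tuples of affine functions and scores, and $\mathbb E_{o\sim q}S(i,o)=f_i(x)$. A property whose level sets $P_1,\dots,P_k$ are given as in Problem 1 is thus elicitable exactly when (PDD) is feasible. Each solution gives a score that elicits it.

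**Peer Prediction.** Let the reports and outcomes both be the possible signals, and pay $S(i,o)$ to an agent who reports $i$ when a peer reports $o$. Suppose that after signal $i$, the agent's posterior over the peer's signal lies in $P_i$. By (4), truthful reporting is a best response to a truthful peer. By $(*)$, it is the only best response when the posterior lies in the interior of $P_i$.

**Mechanism Design.** Let $D$ be a full-dimensional convex set of utility vectors. Then $f_i(x)$ is the utility of type $x$ for allocation $s_i$ at price $\gamma_i$. To make the allocations probability vectors, add to (PDD) a variable $\mu\ge1$ and the constraints $s_i\ge0$ and $\mathbf 1^Ts_i=\mu$. A solution divided by $\mu$ is a menu of lotteries and prices satisfying (4). Conversely, by the proof of Theorem 1, any such menu multiplied by a large $\mu$ gives a solution.

## 4 Conclusion

The program of Borgwardt and Frongillo is correct on every convex domain for one reason. Its constraints allow $f_i$ to be maximal only on $P_i$, so at a point lying in $P_i$ alone no other function can be maximal. No analysis of the resulting diagram is needed.

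Writing down the program only copies the input, so detection inherits the running time of the solver. Strongly polynomial algorithms for linear programming have recently been announced; see [15] and the work of OpenAI credited there. Any such algorithm makes Theorem 1 strongly polynomial, although nothing in this paper depends on those announcements.
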